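# THE JOLY TOPOLOGY, KUIPER'S THEOREM AND THE SCHUR PROPERTY

Claude

*Autonomous unpublished manuscript*

The topological type of the Joly topology is studied on an infinite dimensional real Banach space $X$. The spaces of closed proper convex functions, of closed convex sets and of closed subspaces are homeomorphic to $\ell_2$ if and only if $X^*$ is separable. In that case the general linear group of $X$ is contractible for the Joly topology of graphs. When $X$ is only assumed separable, we determine the weak homotopy type of the space of closed subspaces: it is trivial if and only if $X$ fails the Schur property.

## 1. INTRODUCTION AND NOTATIONS

A parametrised problem of convex optimisation is a mapping into a space of convex functions, of convex sets or of subspaces. Joly [9] gave these spaces a topology for which passing to the dual problem is continuous. Azé and Penot [1] showed that it is Hausdorff, that it is weaker than the bounded Hausdorff topology, and that on a Banach space it agrees with the Mosco-Beer topology exactly in the reflexive case. Beer [2, 3] studied it as the slice topology, and it has since been used on the subspaces of a Banach space in [4]. These results tell us when a family is continuous. They leave open whether a continuous family can be extended or deformed, and what the underlying spaces are.

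On a Hilbert space the Joly topology of subspaces is the strong topology of orthogonal projections. It is then contractible by an argument of Dixmier and Douady [6] (see [5]), which uses a continuous family of isometries. A general Banach space has no such family. Likewise, Kuiper's theorem [11], that the linear group of Hilbert space is contractible for the norm topology, already fails for $c_0\times\ell_2$ [7]. Hyperspaces of closed sets and of closed convex sets have been studied for the Wijsman and other topologies in [10, 14]. There one can take unions or convex hulls, whereas the sum of two subspaces does not depend continuously on them.

We prove the following for an infinite dimensional real Banach space $X$, with no basis or approximation property.

* If $X^*$ is separable, every class of subspaces which is invariant under the linear group, and has a member of infinite dimension and codimension, is an absolute retract. So is the linear group itself, operators being identified with their graphs (Corollaries 2.1 and 2.2).
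* The spaces of closed proper convex functions, of closed convex sets and of closed subspaces are homeomorphic to $\ell_2$ exactly when $X^*$ is separable (Theorem 3.1).
* If $X$ is separable, its space of subspaces has the weak homotopy type of a point, unless $X$ has the Schur property. In that case it has the weak homotopy type of the disjoint union of a point and the classifying spaces $BO(n)$, $n\geqslant0$ (Theorem 4.1).

The idea of sending perturbations weakly to infinity goes back to [6], and the use of Toruńczyk's criterion follows [10]. The general position argument of Section 4 is modelled on the construction of the index of a family of Fredholm operators.

Throughout, $X$ is an infinite dimensional real Banach space. We write $\Gamma_0(X)$ for the set of closed proper convex functions on $X$, $E(f)$ for the epigraph of $f$ and $f^*$ for its conjugate. The set $\mathcal C(X)$ of nonempty closed convex sets and the set $\mathcal G(X)$ of closed subspaces are embedded in $\Gamma_0(X)$ by means of indicator functions. The subspaces of dimension $n$ form $\mathcal G_n(X)$, and those of infinite dimension form $\mathcal G_\infty(X)$. Annihilators are denoted by $M^\perp\subset X^*$ and $G_\perp\subset X$.

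We set $(a\otimes\varphi)(x)=\langle x,\varphi\rangle a$. The group of invertible operators is $GL(X)$, and $GL_0(X)$ consists of those which differ from $I$ by an operator of finite rank. The space $X$ has the *Schur property* if its weakly null sequences are norm null. A space is *weakly contractible* if every mapping of a sphere $S^d$, $d\geqslant0$, into it is null-homotopic.

**Definition 1.1.** The Joly topology $\tau_J$ is the weakest topology on $\Gamma_0(X)$ for which the multifunctions $f\mapsto E(f)$ and $f\mapsto E(f^*)$ are lower semicontinuous for the norm topologies.

All the spaces above carry $\tau_J$. By [1, Corollary 1.1], $M_\alpha\to M$ in $\mathcal G(X)$ if and only if
$$d(x,M_\alpha)\to0\quad(x\in M),\qquad d(\varphi,M_\alpha^\perp)=\|\varphi|_{M_\alpha}\|\to0\quad(\varphi\in M^\perp).$$
The action $(S,f)\mapsto f\circ S^{-1}$ is jointly continuous when $GL(X)$ has the norm topology.

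We use the following known results.

**(R1)** [2, 3] The topology $\tau_J$ is the slice topology, functions being identified with their epigraphs. If $X^*$ is separable, $\mathcal C(X)$ is Polish. Then $\mathcal G(X)$, which is closed in $\mathcal C(X)$, and $\Gamma_0(X)$, which is locally closed in $\mathcal C(X\times\mathbb R)$, are Polish too.

**(R2)** [12] A lower semicontinuous multifunction $\Phi$ from a metrisable space to the nonempty closed convex subsets of a separable Banach space has a sequence of continuous selections whose values at each $z$ are dense in $\Phi(z)$. We call it a *dense sequence of selections*.

**(R3)** [13] Let $\Phi$ be as in (R2), defined on $S^d$, and let $\Omega$ be open. If all the sets $\Phi(z)\cap\Omega$ are nonempty and weakly contractible, then $z\mapsto\Phi(z)\cap\Omega$ has a continuous selection. This is a special case of the finite dimensional selection theorem.

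**(R4)** [8] Let $Z$ be metrisable. Suppose that for each open cover of $Z$, the identity is homotopic to a mapping factoring through an absolute neighbourhood retract (ANR), each track of the homotopy lying in a member of the cover. Then $Z$ is an ANR. A contractible ANR is an absolute retract (AR): mappings into it extend from closed subsets of metric spaces. Convex subsets of Fréchet spaces, and their relatively open subsets, are ANRs.

**(R5)** [15] Let $Z$ be a Polish AR and let $K$ be the Hilbert cube. Suppose that for each mapping $g:K\times\mathbb N\to Z$ and each open cover $\mathcal U$ there is a mapping $g'$, $\mathcal U$-close to $g$, for which the family of sets $g'(K\times\{n\})$ is discrete. Then $Z$ is homeomorphic to $\ell_2$.

Partitions of unity enter as follows. Suppose each point of a metrisable space has a neighbourhood on which a property of $(z,p)$ holds for all $p$ beyond some bound. Then it holds at $(z,p(z))$ for some continuous function $p$. The same is true of properties holding for all small positive values of a parameter.

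**Lemma 1.1.** *Let $Z$ be metrisable, let $W$ be an ANR, and let $\alpha:Z\times(0,1]\to W$ and $\beta:W\to Z$ be continuous. Assume that $h=\beta\circ\alpha$, extended by $h(z,0)=z$, is continuous and that $h(\cdot,1)$ is null-homotopic. Then $Z$ is an AR.*

Proof: Given an open cover, choose a continuous $t:Z\to(0,1]$ such that each $h(\{z\}\times[0,t(z)])$ lies in one of its members, and apply (R4). □

**Lemma 1.2.** *Let $F\subset X$ and $G\subset X^*$ be finite dimensional subspaces and let $N\in\mathcal G(X)$.*

(a) *If $\dim N=\infty$, there are $a\in N\cap G_\perp$ and $a^*\in F^\perp$, of norm at most $4$, with $\langle a,a^*\rangle=1$.*

(b) *If $\operatorname{codim}N=\infty$, there are $b\in G_\perp$ and $b^*\in N^\perp\cap F^\perp$, of norm at most $4$, with $\langle b,b^*\rangle=1$.*

Proof: An infinite dimensional subspace contains a unit vector at distance at least $1/3$ from any given finite dimensional subspace. Otherwise finitely many balls of radius $2/5$ would cover its unit sphere, contrary to Riesz's lemma. For (a), apply this to $N\cap G_\perp$ and $F$ and use the Hahn-Banach theorem. For (b), apply it to $N^\perp\cap F^\perp$ and $G$, noting that $d(b^*,G)$ is the norm of $b^*$ on $G_\perp$. □

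Two more notations will serve throughout. For $i\geqslant1$ and $t\in(0,1]$ we put
$$\theta_i(t)=\min\bigl(1,\max(0,t^{-1}-i)\bigr).$$
Thus $\theta_i(1)=0$, only the indices $i<1/t$ contribute at time $t$, and $\theta_i(t)=1$ for small $t$.

A biorthogonal sequence $(e_m,e_m^*)$ is called *evanescent* if $e_m\to0$ weakly and $e_m^*\to0$ weak\*. We reindex it by pairs $(i,n)$, and for $p=n+s$ with $0\leqslant s\leqslant1$ we set
$$e_i(p)=\cos(\pi s/2)\,e_{i,n}+\sin(\pi s/2)\,e_{i,n+1},\tag{1}$$
with the same formula for $e_i^*(p)$. These paths are bounded and continuous. They satisfy $\langle e_i(p),e_i^*(p)\rangle=1$, and $\langle e_i(p),e_j^*(p')\rangle=0$ for $i\ne j$. As $p\to\infty$ they tend to $0$, weakly and weak\* respectively, uniformly in $i$.

## 2. CONTRACTIBILITY OF THE JOLY TOPOLOGY

In this section $X^*$ is separable. We show that the whole of $\mathcal G(X)$ can be pushed instantly into a single orbit.

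**Theorem 2.1.** *Let $N\in\mathcal G(X)$ have infinite dimension and infinite codimension. There is a norm continuous mapping $T:\mathcal G(X)\times(0,1]\to GL_0(X)$, with $T(M,1)=I$, such that*
$$h(M,t)=T(M,t)N,\qquad h(M,0)=M$$
*defines a continuous mapping of $\mathcal G(X)\times[0,1]$ into $\mathcal G(X)$.*

Proof: Fix dense sequences in $X$ and $X^*$. Apply the two parts of Lemma 1.2 alternately. At the $m$th step, let $F$ and $G$ be spanned by the first $m$ terms of these sequences and by the elements already chosen. We get evanescent sequences $(a_m,a_m^*)$ and $(b_m,b_m^*)$ which together form a biorthogonal system, with $a_m\in N$ and $b_m^*\in N^\perp$. Form the paths (1).

Let $(u_i)$ and $(\varphi_i)$ be dense sequences of selections of $M\mapsto M$ and $M\mapsto M^\perp$. Put
$$A=\frac1t\sum_i\theta_i(t)\,u_i(M)\otimes a_i^*(p),\qquad B=\frac1t\sum_i\theta_i(t)\,b_i(p)\otimes\varphi_i(M),\qquad T=I+A-B.$$
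We write $o(1)$ for a quantity which tends to $0$ in norm when $p\to\infty$ and $(M,t)$ tends to an arbitrary point of $\mathcal G(X)\times(0,1]$. Along such limits $A$ and $B$ stay bounded.

Biorthogonality gives $AB=0$, and $\langle u_i(M),\varphi_j(M)\rangle=0$ gives $BA=0$. Evanescence shows that $A^2$, $B^2$, $Ba_i(p)$ and $b_i^*(p)\circ A$ are $o(1)$. Hence $(A-B)^2=o(1)$, so that $T$ is eventually invertible and $T^{-1}=I-A+B+o(1)$. It follows that
$$t\,Ta_i(p)=\theta_i(t)u_i(M)+ta_i(p)+o(1),$$
$$t\,b_i^*(p)\circ T^{-1}=\theta_i(t)\varphi_i(M)+tb_i^*(p)+o(1).$$
We can therefore choose a continuous $p=p(M,t)$ such that $T$ is invertible and, whenever $\theta_i(t)=1$,
$$\|t\,Ta_i(p)-u_i(M)\|\leqslant9t,\qquad\|t\,b_i^*(p)\circ T^{-1}-\varphi_i(M)\|\leqslant9t.\tag{2}$$

Continuity of $h$ for $t>0$ is clear. Now $Ta_i(p)\in h(M,t)$ and $b_i^*(p)\circ T^{-1}\in h(M,t)^\perp$. So if $(M,t)\to(M_0,0)$, then (2) shows that
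$$d\bigl(u_i(M_0),h(M,t)\bigr)\to0,\qquad d\bigl(\varphi_i(M_0),h(M,t)^\perp\bigr)\to0$$
for every $i$. By density, $h(M,t)\to M_0$. □

**Corollary 2.1.** *With $N$ as above, every subset of $\mathcal G(X)$ which contains $\{TN:T\in GL_0(X)\}$ is an AR. This applies to $\mathcal G(X)$, to the class of subspaces isomorphic to $N$, and to the class of subspaces with quotient isomorphic to $X/N$.*

Proof: Apply Lemma 1.1 with $W=GL_0(X)$, which is open in an affine subspace of the Banach space of operators, and with $\beta(T)=TN$. □

Let us identify a closed operator with its graph in $\mathcal G(X\times X)$. On norm bounded sets of operators, $\tau_J$ is then the topology of strong convergence of the operators and of their adjoints.

**Corollary 2.2.** *Every subset of $\mathcal G(X\times X)$ which contains $GL_0(X)$ is an AR. In particular $GL(X)$, the set of Fredholm operators and the set of closed densely defined operators are contractible for $\tau_J$.*

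Proof: We repeat the preceding construction in $X\times X$, with $N$ the diagonal. Take evanescent sequences $(a_m,a_m^*)$ and $(b_m,b_m^*)$ in $X$ which together are biorthogonal. In $X\times X$ use the pairs
$$\bigl((a_m,a_m),(a_m^*,0)\bigr),\qquad\bigl((b_m,0),(b_m^*,-b_m^*)\bigr).$$
They have all the properties required in the proof of Theorem 2.1.

Write $T(x,x)=(P_1x,P_2x)$. Then $P_\nu=I+A_\nu-B_\nu$, where $A_\nu x$ and $B_\nu x$ are the components of $A(x,x)$ and $B(x,x)$. As before, $A_\nu^2=o(1)$, $B_\nu^2=o(1)$ and $A_\nu B_\nu=0$. Every product of three factors $A_\nu$, $B_\nu$ contains one of these, so $(A_\nu-B_\nu)^3=o(1)$.

We may thus require of $p(M,t)$ that $P_1$ and $P_2$ be invertible. For $t>0$, $h(M,t)$ is then the graph of $P_2P_1^{-1}\in GL_0(X)$, which is norm continuous in $(M,t)$. Lemma 1.1 applies. □

## 3. IDENTIFICATION WITH THE HILBERT SPACE

For convex functions and convex sets, inner polyhedral approximations take the place of Theorem 2.1.

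**Proposition 3.1.** *If $X^*$ is separable, $\Gamma_0(X)$ and $\mathcal C(X)$ are ARs.*

Proof: For $t\in(0,1]$ and $v\in(X\times\mathbb R)^{\mathbb N}$, let $\beta(t,v)$ be the function with epigraph
$$\operatorname{conv}\{v_1+\theta_i(t)(v_i-v_1):i\geqslant1\}+\{0\}\times\mathbb R_+.$$
Locally, only finitely many points are involved, and they vary continuously. The conjugate is the maximum of the corresponding affine functions. Hence $\beta$ is continuous.

Let $v(f)$ be a dense sequence of selections of $E(f)$, and put $h(f,t)=\beta(t,v(f))$. The epigraph of $h(f,t)$ contains $v_i(f)$ when $\theta_i(t)=1$. Since $h(f,t)\geqslant f$, the epigraph of its conjugate contains $E(f^*)$. Thus $h$ extends continuously by $h(f,0)=f$. As the domain of $\beta$ is convex, Lemma 1.1 applies.

For $\mathcal C(X)$, use points of $X\times\{0\}$ and a dense sequence of selections of $C\mapsto C\times\{0\}$. □

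We say that $f$ is *invariant along* $z$ if $f(x+sz)=f(x)$ for all $x\in X$ and $s\in\mathbb R$. Equivalently, $z$ annihilates $\operatorname{dom}f^*$.

**Lemma 3.1.** *Let $f_k\to f$ in $\Gamma_0(X)$. Suppose that $f_k$ is invariant along $x_k$ and that $\operatorname{dom}f_k\subset\ker\psi_k$. If $x_k\to x$ weakly and $\psi_k\to\psi$ weak\*, then $\langle x,\psi\rangle=0$.*

Proof: Each point of $\operatorname{dom}f$ is a norm limit of points of $\operatorname{dom}f_k$, so $\operatorname{dom}f\subset\ker\psi$. In the same way $x$ annihilates $\operatorname{dom}f^*$. Thus the nonempty set $\operatorname{dom}f$ is stable under translation by $x$, and the result follows. □

In the next lemma $X^*$ is separable, $Z$ is one of the spaces $\Gamma_0(X)$, $\mathcal C(X)$, $\mathcal G(X)$, and $\rho$ is a compatible metric on $Z$.

**Lemma 3.2.** *Let $g:K\to Z$ be continuous, with $K$ compact and metrisable. Let $\varepsilon>0$, and let $F_0\subset X$ and $G_0\subset X^*$ be finite dimensional. Then there exist*

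* *a finite dimensional $F\supset F_0$;*
* *$z\in(G_0)_\perp$ and $z^*\in F^\perp$, of norm at most $4$, with $\langle z,z^*\rangle=1$;*
* *a continuous $\tilde g:K\to Z$ with $\rho(\tilde g,g)\leqslant\varepsilon$,*

*such that every $\tilde g(k)$ is invariant along $z$ and has its domain in $F+\mathbb Rz$.*

Proof: We first approximate $g$ uniformly by a mapping whose values have their domains in one finite dimensional $F\supset F_0$.

For $\Gamma_0(X)$ and $\mathcal C(X)$, take $h(g(k),t)$ from Proposition 3.1 with $t$ small. Then approximate the finitely many mappings $v_i\circ g$ involved by mappings of finite dimensional range.

For $\mathcal G(X)$, take the span of the independent vectors $Ta_i(p)$, $i\leqslant1/t$, of Theorem 2.1. It lies in $h(M,t)$, so by (2) it tends to $M$ as $t\to0$, uniformly on compact sets. Fix a small $t$ and approximate these vectors in the same way.

Now let $f$ have its domain in $F$, and let $z^*\in F^\perp$ and $\langle z,z^*\rangle=1$. Put $f^z=f\circ(I-z\otimes z^*)$. This function belongs to $Z$, is invariant along $z$, and has its domain in $F+\mathbb Rz$. Moreover,
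$$E(f^z)=E(f)+\mathbb R(z,0),\qquad(f^z)^*\bigl(\varphi-\langle z,\varphi\rangle z^*\bigr)=f^*(\varphi),$$
and $(f^z)^*$ is infinite where $\langle z,\cdot\rangle\neq0$.

These formulas show that $f\mapsto f^z$ is continuous. They also show that $f_m^{z_m}\to f$ whenever $f_m\to f$, $z_m\to0$ weakly and $(z_m^*)$ is bounded. Lemma 1.2 provides such a sequence $(z_m,z_m^*)$ in $(G_0)_\perp\times F^\perp$, with norms at most $4$. By compactness, a term of sufficiently large index has the required properties. □

**Theorem 3.1.** *Let $X$ be an infinite dimensional Banach space, and let $Z$ be any one of $\Gamma_0(X)$, $\mathcal C(X)$, $\mathcal G(X)$. Then $Z$ is homeomorphic to $\ell_2$ if and only if $X^*$ is separable.*

Proof: Fix $y\in X$ and $y^*\in X^*$ of norm one with $\langle y,y^*\rangle=1$. On the hyperplane $\{\varphi:\langle y,\varphi\rangle=1\}$, convergence of $\ker\varphi_\alpha$ to $\ker\varphi$ implies $\|\varphi_\alpha-\varphi\|\to0$. So $X^*$ is separable if $Z$ is separable and metrisable.

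Conversely, let $X^*$ be separable. Then $Z$ is a Polish AR, and we verify (R5). Let $g$ and $\mathcal U$ be given. By continuity of the action of $GL(X)$, there is a continuous $\delta:Z\to(0,1]$ such that, for each $f$, the set
$$\{f'\circ S^{-1}:\rho(f',f)\leqslant\delta(f),\ \|S-I\|\leqslant24\,\delta(f)\}$$
lies in a member of $\mathcal U$.

Fix dense sequences $(x_j)$ in $X$ and $(x_j^*)$ in $X^*$. For $n=1,2,\dots$ in turn, apply Lemma 3.2 to $g(\cdot,n)$ with the following data:

* $\varepsilon$ is at most $1/n$ and at most the minimum of $\delta\circ g(\cdot,n)$;
* $G_0$ is spanned by $y^*,x_1^*,\dots,x_n^*$;
* $F_0$ contains $y,x_1,\dots,x_n$ and all the $F_j$, $z_j$, $w_j$ with $j<n$.

This gives $F_n,z_n,z_n^*$ and $\tilde g_n$. By Lemma 1.2, choose $w_n\in(G_0+\mathbb Rz_n^*)_\perp$ and $w_n^*\in(F_n+\mathbb Rz_n)^\perp$, of norm at most $4$, with $\langle w_n,w_n^*\rangle=1$. Then $z_n\to0$ and $w_n\to0$ weakly, while $w_n^*\to0$ weak\*.

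With $\delta=\delta(g(k,n))$, define
$$S=(I-\delta\,w_n\otimes y^*)(I+\delta\,y\otimes z_n^*),\qquad g'(k,n)=\tilde g_n(k)\circ S^{-1}.$$
The operator $S$ is invertible and $\|S-I\|\leqslant24\delta$, so $g'$ is $\mathcal U$-close to $g$. We have
$$Sz_n=z_n+\delta y-\delta^2w_n,\qquad(w_n^*+\delta y^*)\circ S=w_n^*.$$
Hence $g'(k,n)$ is invariant along $z_n+\delta y-\delta^2w_n$, and its domain lies in $\ker(w_n^*+\delta y^*)$.

For $j<n$, the domain of $g'(k',j)$ lies in $F_n$. That of $g'(k,n)$ does not, because $\langle Sz_n,z_n^*\rangle=1$. So the compact sets $g'(K\times\{n\})$ are pairwise disjoint, and it remains to see that they form a locally finite family.

Otherwise $g'(k_j,n_j)\to f$ for some sequence with $n_j\to\infty$. We may assume that the corresponding values of $\delta$ tend to some $\bar\delta$. Lemma 3.1 gives $\langle\bar\delta y,\bar\delta y^*\rangle=0$, so $\bar\delta=0$. Then $S\to I$ along the sequence, whence $\tilde g_{n_j}(k_j)\to f$ and $g(k_j,n_j)\to f$. Therefore $\bar\delta=\delta(f)>0$, a contradiction. □

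## 4. THE ROLE OF THE SCHUR PROPERTY

From now on $X$ is separable, but $X^*$ need not be. Annihilators may then have no dense sequence of selections, and the proof of Theorem 2.1 breaks down. Families of infinite dimensional subspaces are still easily handled.

**Proposition 4.1.** *The space $\mathcal G_\infty(X)$ is weakly contractible.*

Proof: Let $(x_n)$ be linearly independent with dense span, and put $X_n=\operatorname{span}(x_1,\dots,x_n)$ and $X_0=\{0\}$. Let $M:S^d\to\mathcal G_\infty(X)$ be continuous, with $X_n\subset M(k)$ for all $k$.

Each set $M(k)\setminus X_{n+1}$ is weakly contractible. Indeed, a sphere in it can be pushed into a finite dimensional subspace containing $M(k)\cap X_{n+1}$, and then joined linearly to a point of $M(k)$ outside that subspace. By (R3) there is a continuous selection $y(k)\in M(k)\setminus X_{n+1}$.

There is also a continuous $\chi(k)\in X_n^\perp$ taking the value $1$ at both $y(k)$ and $x_{n+1}$. Such functionals exist locally, and the conditions are affine. The operators
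$$I+s\,(x_{n+1}-y(k))\otimes\chi(k),\qquad0\leqslant s\leqslant1,$$
are invertible and fix $X_n$ pointwise. For $s=1$ they send $y(k)$ to $x_{n+1}$. They deform $M$, through families containing $X_n$, into a family containing $X_{n+1}$.

Perform these deformations for $n=0,1,\dots$ on consecutive intervals of $[0,1)$. Since $\bigcup X_n$ is dense and $X^\perp=\{0\}$, the resulting homotopy extends continuously by the value $X$ at time $1$. □

To change a finite dimension, one has to bring in lines from weak infinity. Failure of the Schur property supplies weakly small subspaces of any fixed dimension. The main point of the next proof is therefore to keep the number of lines in transit bounded.

**Proposition 4.2.** *Suppose that $X$ fails the Schur property, and let $M:S^d\to\mathcal G(X)$ be continuous. There is a homotopy $H$ with $H(k,0)=M(k)$ and $H(k,1)=\{0\}$, such that $H(k,t)$ is finite dimensional for $t>0$.*

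Proof: *Step 1. An evanescent sequence.* Let $(y_j)$ be normalised and weakly null. For a finite dimensional $F$, weak lower semicontinuity of the norm gives $d(y_j,F)\geqslant1/3$ for large $j$.

Suppose that $(e_l,e_l^*)$ have been chosen for $l<m$. Let $F$ be spanned by these $e_l$ and by the first $m$ terms of a dense sequence. Put $e_m=y_j-\sum_{l<m}\langle y_j,e_l^*\rangle e_l$, where $j\geqslant m$ is so large that $\|e_m-y_j\|\leqslant1/m$ and $d(y_j,F)\geqslant1/3$. Choose $e_m^*\in F^\perp$ of norm at most $3$ with $\langle e_m,e_m^*\rangle=1$. This gives an evanescent sequence with all norms at most $3$.

Put $r=d+1$ and reindex the sequence as $e_{l,j}$, with $1\leqslant l\leqslant r$ and $j\geqslant1$. Define $D_p:\mathbb R^r\to X$ for $p\geqslant1$ by $D_j\xi=\sum_l\xi_le_{l,j}$ at the integers, and by affine interpolation between them.

*Step 2. General position.* Let $(u_i)$ be a dense sequence of selections of $M$. For $z=(k,t)$ in $P_n=S^d\times[\frac1{n+1},\frac1n]$, define $U(z):\mathbb R^n\to M(k)$ by
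$$U(z)c=\sum_i\theta_i(t)c_iu_i(k).$$
The set $C_n=\{U(z)c:z\in P_n,\ |c|\leqslant1\}$ is compact, where $|\cdot|$ is the Euclidean norm.

Fix an inner product norm $|\cdot|_0\leqslant\|\cdot\|$ on $X$. It induces the norm topology on $C_n$. So there is a continuous $\eta:(0,1]\to(0,\infty)$ such that, for $(k,t)\in P_n$,
$$x\in C_n,\quad|x|_0^2\leqslant2\eta(t)\quad\Longrightarrow\quad\|x\|\leqslant t.\tag{3}$$
Let $Q_0(z)$ be the symmetric matrix of the quadratic form $\eta(t)^{-1}|U(z)c|_0^2-|c|^2$.

We claim that there are continuous families of symmetric matrices $Q(z)$ and of linear mappings $J(z):\mathbb R^n\to\mathbb R^r$ on $P_n$ such that
$$\|Q-Q_0\|<1/4,\qquad\ker Q\cap\ker J=\{0\}.$$
They are to be compatible in the following sense. At $t=1/n$ they are obtained from the data on $P_{n-1}$ by adding a diagonal entry $-1$ to $Q$ and a zero column to $J$. At $t=1$ they are $Q=-1$ and $J=0$. Observe that $Q_0$ is compatible in this sense.

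Let $\nu$ be the dimension of the space of pairs $(Q,J)$. The pairs with $\ker Q\cap\ker J\ne\{0\}$ form a closed set. It is the projection of the manifold of triples $(\mathbb Rc,Q,J)$ with $c\neq0$, $Qc=0$ and $Jc=0$, whose dimension is
$$(n-1)+\nu-n-r=\nu-r-1.$$
Since $\dim P_n=r$, smoothing and Sard's theorem show that any mapping of $P_n$ can be moved off this set by an arbitrarily small perturbation. No change is needed on a closed set where the mapping already avoids it. Extend $Q-Q_0$ and $J$ from $t=1/n$ to $P_n$ independently of $t$, and perturb. The claim follows by induction on $n$.

By compactness, $|Qc|+|Jc|\geqslant\kappa_n|c|$ on $P_n$ for some $\kappa_n>0$. Choose a continuous $\omega:(0,1]\to(0,1/4]$ with $\omega(t)\leqslant\kappa_n/2$ on $P_n$. Let $V(z)$ and $W(z)$ be the spectral subspaces of $Q(z)$ for the intervals $(0,\infty)$ and $(0,\omega(t))$. Then
$$\|Uc\|\geqslant\tfrac12\sqrt{\eta(t)}\,|c|\quad(c\in V),\qquad|Jc|\geqslant\tfrac12\kappa_n|c|\quad(c\in W).\tag{4}$$
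In particular, $\dim W\leqslant r$.

*Step 3. The homotopy.* Put $\gamma(\lambda)=\min(1,\lambda/\omega(t))$ for $\lambda>0$. Let $p=p(t)\geqslant1/t$ be a continuous function, to be fixed below. Decompose $c\in V(z)$ into eigenvectors, $c=\sum c_\lambda$, and define
$$c'=\sum(1-\gamma(\lambda))c_\lambda,\qquad c''=\sum\gamma(\lambda)c_\lambda,\qquad Rc=\sum(1-\gamma(\lambda))\,D_{p/\gamma(\lambda)}Jc_\lambda,$$
$$L(z)c=Uc''+Rc,\qquad H(z)=L(z)V(z).$$
Clearly $H(z)$ is finite dimensional and $H(k,1)=\{0\}$.

The vector $Rc$ is a combination of at most $2r^2$ vectors $e_{l,j}$, all with $j>p-1$. Let $\mu(c)$ be the largest modulus of its coefficients, so that $\|Rc\|\leqslant6r^2\mu(c)$. Summing the coefficients over $j$, for each $l$, gives the vector $Jc'$. Hence $|Jc'|\leqslant2r^2\mu(c)$.

Now $c=c'+c''$, with $c'\in W$ and $c''\in V$. By (4),
$$|c|\leqslant\Lambda_n\bigl(\|Lc\|+\mu(c)\bigr)$$
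on $P_n$, where $\Lambda_n$ does not depend on $p$. On the other hand, applying the $e_{l,j}^*$ to $Lc$ gives
$$\mu(c)\leqslant3\|Lc\|+\sigma|c|,\qquad\sigma=\sup\{|\langle x,e_{l,j}^*\rangle|:x\in C_n,\ l\leqslant r,\ j>p-1\}.$$
Since $C_n$ is compact, we can fix $p(t)$ so large that $\sigma\leqslant1/(8\Lambda_n)$ on $P_n$. Combining the two inequalities, we get
$$|c|\leqslant8\Lambda_n\|Lc\|,\qquad\mu(c)\leqslant4\|Lc\|.\tag{5}$$
The second bound is independent of $n$.

*Step 4. Continuity for $t>0$.* Let $z\to z_0$, where $z_0$ has positive second coordinate. Fix $a>0$ smaller than every positive eigenvalue of $Q(z_0)$, and let $\Pi(z)$ be the spectral projection of $Q(z)$ for $(a,\infty)$.

The eigenvalues of $Q(z)$ gather around those of $Q(z_0)$, and the sum of the eigenprojections in each cluster converges. Hence $L(z)\Pi(z)\to L(z_0)\Pi(z_0)$ in norm. The range of the limit is $H(z_0)$, so $d(x,H(z))\to0$ for each $x\in H(z_0)$.

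By (5), a point of the unit ball of $H(z)$ is $L(z)c$ with $c$ bounded. For $z$ near $z_0$, the vector $c-\Pi(z)c$ is an orthogonal sum of at most $r$ eigenvectors whose eigenvalues tend to $0$. For these eigenvalues $\gamma(\lambda)\to0$ and $p/\gamma(\lambda)\to\infty$. So $L(z)(c-\Pi(z)c)\to0$ weakly, uniformly over such $c$. Therefore $\|\varphi|_{H(z)}\|\to0$ for each $\varphi\in H(z_0)^\perp$.

*Step 5. Continuity at $t=0$.* Let $z=(k,t)\to(k_0,0)$. Fix $i$ and assume $\theta_i(t)=1$. Write the $i$th unit vector as $c^++c^-$, along the spectral subspaces of $Q(z)$ for $[\omega(t),\infty)$ and $(-\infty,\omega(t))$. Then $Uc^+=Lc^+\in H(z)$, while
$$|Uc^-|_0^2\leqslant\bigl(1+\tfrac14+\tfrac14\bigr)\eta(t).$$
By (3), $d(u_i(k),H(z))\leqslant t$. It follows that $d(x,H(z))\to0$ for all $x\in M(k_0)$.

Finally, let $\varphi\in M(k_0)^\perp$, and let $x=Uc''+Rc$ belong to the unit ball of $H(z)$. We have $Uc''\in M(k)$, and $\|Uc''\|\leqslant1+24r^2$ by (5). Hence
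$$|\langle x,\varphi\rangle|\leqslant(1+24r^2)\,\|\varphi|_{M(k)}\|+8r^2\sup_{l\leqslant r,\ j>p(t)-1}|\langle e_{l,j},\varphi\rangle|.$$
Both terms tend to $0$. Thus $H(z)\to M(k_0)$. □

**Theorem 4.1.** *Let $X$ be an infinite dimensional separable Banach space.*

(a) *If $X$ fails the Schur property, $\mathcal G(X)$ is weakly contractible.*

(b) *If $X$ has the Schur property, the path components of $\mathcal G(X)$ are the sets $\mathcal G_n(X)$, $n\geqslant0$, and $\mathcal G_\infty(X)$. The space $\mathcal G_n(X)$ has the weak homotopy type of $BO(n)$, and $\mathcal G_\infty(X)$ is weakly contractible.*

Proof: Assertion (a) follows from Proposition 4.2.

For (b), let $(M_j)$ be a sequence converging to $M$, with $\dim M=n$, and let $\Pi$ be a projection onto $M$. Let $x_j\in M_j$ be bounded. For every $\varphi\in X^*$ we have $\varphi\circ(I-\Pi)\in M^\perp$, so $(I-\Pi)x_j\to0$ weakly, and hence in norm. Thus $\Pi$ is eventually injective on $M_j$.

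On the other hand, a basis of $M$ is a limit of $n$-tuples taken from the $M_j$. So eventually $\dim M_j=n$, and $M_j\to M$ in the quotient topology defined by the space of linearly independent $n$-tuples. This topology is finer than $\tau_J$. Consequently the two topologies on $\mathcal G_n(X)$ admit the same continuous mappings from metric spaces.

The space of independent $n$-tuples is weakly contractible. Indeed, a sphere of tuples can be pushed into a finite dimensional subspace, and then joined linearly to a tuple which is independent modulo that subspace. This space is a principal $GL_n(\mathbb R)$-bundle over $\mathcal G_n(X)$ for the quotient topology. So $\mathcal G_n(X)$ has the weak homotopy type of $BO(n)$.

Along a path, we have just seen that the set of times at which the dimension equals a given finite $n$ is open. By lower semicontinuity, so is the set of times at which it exceeds $n$. Hence each of the former sets is also closed. Together with Proposition 4.1, this identifies the path components. □

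One motive of [1] was that an increasing sequence of finite dimensional subspaces with dense union ought to converge to $X$. Proposition 4.2 and Theorem 4.1 settle when such an approximation can depend on a continuous parameter.

**Corollary 4.1.** *There is a continuous path $(X_t)_{0\leqslant t\leqslant1}$ in $\mathcal G(X)$, with $X_0=X$ and $\dim X_t<\infty$ for $t>0$, if and only if $X$ fails the Schur property.*

We do not know whether "weakly" can always be dropped in Theorem 4.1(a). It can under a mild hypothesis, satisfied for instance by $L^1[0,1]$ and $C[0,1]$.

**Proposition 4.3.** *If $X$ has an infinite dimensional closed subspace $Y$ with separable dual, then $\mathcal G(X)$ is contractible.*

Proof: Take a sequence in $X^*$ whose restrictions are dense in $Y^*$. Lemma 1.2(a) gives an evanescent sequence in which $e_m\in Y$ is annihilated by the first $m$ of these functionals. Form the paths (1), and let $Y_p$ be the span of all the $e_i(p')$ with $p'\geqslant p$. Then $\|\varphi|_{Y_p}\|\to0$ as $p\to\infty$, for every $\varphi\in X^*$.

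The functions $M\mapsto d(x,M)$ define the Wijsman topology on $\mathcal G(X)$. It is metrisable and weaker than $\tau_J$, and $M\mapsto M$ is lower semicontinuous for it. We apply (R2) and partitions of unity in this topology. Let $(u_i)$ be a dense sequence of selections, and put
$$g_i=\theta_i(t)u_i(M)+t\,e_i\bigl(p/\theta_i(t)\bigr)\quad(i<1/t),\qquad H(M,t)=\operatorname{span}\{g_i:i<1/t\}.$$

Write a point of the unit ball of $H(M,t)$ as $x=\sum c_ig_i=m+y$, where $m=\sum c_i\theta_i(t)u_i(M)\in M$ and $y\in Y_p$. Let $p\to\infty$ while $(M,t)$ tends to a point with $t>0$. Applying the functionals $e_i^*(p/\theta_i(t))$ shows that eventually $\max|c_i|\leqslant16/t$. Along any such sequence, $m$ therefore stays in a compact set and $y\to0$ weakly. By weak lower semicontinuity of the norm, eventually $\|m\|\leqslant2$ and $\|y\|\leqslant3$. Choose a continuous $p(M,t)\geqslant1/t$ for which these three bounds hold.

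For $t>0$, $H$ is continuous. Indeed, the coefficients are locally bounded, $g_i$ is norm continuous where $\theta_i>0$, and $g_i\to0$ weakly when $\theta_i\to0$.

Now let $M\to M_0$ for $\tau_J$ and let $t\to0$. Then $g_i\to u_i(M_0)$ for each $i$. For $\varphi\in M_0^\perp$ we have
$$\|\varphi|_{H(M,t)}\|\leqslant2\|\varphi|_M\|+3\|\varphi|_{Y_p}\|\longrightarrow0.$$
So $H$ extends continuously by $H(M,0)=M$. Since $H(M,1)=\{0\}$, it is a contraction. □
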